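# Describing Finite Structures of Arity $r$ by Splitting $\Theta(\log r)$ Unary Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial conjunction simulates second-order quantification by splitting auxiliary relations, one for each quantified variable. We ask how many auxiliary unary predicates it needs to describe a finite structure up to isomorphism, in a counting logic whose number of variables does not depend on the size of the structure.

We show that every finite relational structure of arity at most $r$ is described by a sentence with one spatial conjunction, $O(\log r)$ auxiliary unary predicates, and $200r$ variables. Equivalently, its elements can be colored with $r^{O(1)}$ colors so that counting logic with $200r$ variables identifies the colored structure.

When only the auxiliary predicates are split, the bound is optimal up to a constant factor. Fewer than $\log_2\lfloor r/4\rfloor$ predicates do not suffice for any fixed number of variables, however deeply the conjunctions are nested.

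**Keywords:** spatial conjunction, second-order logic, counting logic, finite model theory, Weisfeiler–Leman dimension

## 1 Introduction

Spatial conjunction entered program verification as the connective that cuts a heap in two [13, 22]. Kuncak and Rinard [14] studied it on relational structures of any arity and showed that it can replace second-order quantifiers. Their translation supplies the structure with full auxiliary relations, and splitting such a relation picks an arbitrary subrelation. They use the same device to save first-order variables in counting logic, by keeping the value of a variable in a unary predicate.

This translation spends one predicate on every variable that it replaces, which raises the question of how many predicates are really needed. The most basic test is the description of a single finite structure. With no predicates, counting logic needs $\Omega(n)$ variables for some $n$-vertex graphs [7]. With $\lceil\log_2 n\rceil$ predicates, every element can be given its own name. *Can every finite structure be described when neither the number of variables nor the number of predicates may grow with its size?*

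We show that it can, and that the number of predicates is governed by the arity alone. The number of relation symbols plays no role.

The proof repeatedly takes a largest set of indistinguishable elements and partitions it into blocks. If the blocks carry any structure, a few labels give each of them a name. If they carry none, we show that they can be split off and treated separately. Two difficulties arise. First, unboundedly many rounds must share one coloring. Second, in higher arity the blocks can be coupled through tuples, for example through a common orientation, with no trace on points or pairs. We remove such couplings with marks that are chosen in the reverse of the order in which they are read.

**Contributions.**

1. We show that one spatial conjunction, $O(\log r)$ auxiliary unary predicates, and $200r$ variables of counting logic describe any finite structure of arity at most $r$ (Proposition 10).
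2. We prove a matching lower bound for nested conjunctions that split only the auxiliary predicates (Proposition 11).
3. We deduce that monadic second-order logic, with a bounded number of first-order variables and no counting, needs $\Theta(\log r)$ set variables to describe all finite structures of arity $r$ (Proposition 12).

## 2 Preliminaries

### 2.1 Relational Structures

Vocabularies are finite and relational, with arities between $1$ and $r$, where $r\ge2$. We write $A$ for a finite structure and $W$ for its nonempty universe. The logic $C^k$ is first-order logic with $k$ variable names and counting quantifiers $\exists^{\ge i}$. A sentence *identifies* $A$ if its models are exactly the isomorphic copies of $A$. A coloring $\chi$ of $W$ with $q$ colors is represented by $\lceil\log_2q\rceil$ unary predicates, and $(A,\chi)$ is the resulting expansion.

Until Section 7 we fix $k=200r$. A relation is *definable* if a $C^k$ formula defines it without parameters, and a function is definable if its level sets are. A *type* is a minimal nonempty definable relation, and a *fiber* is a type of arity one. Counting one variable at a time gives the following principle.

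> (C) If $f(\bar x,\bar y)$ is a definable function of at most $k$ arguments, then the multiset of its values as $\bar y$ varies is a definable function of $\bar x$.

So sums and cardinalities are definable, and are constant on types. The projection of a type is a type, and all its tuples have equally many extensions. By substitution, if an expansion of $A$ by definable relations is identified in $C^k$, then so is $A$.

Let $F$ be a fiber with a definable equivalence relation. We call the classes *blocks*. They have a common size $t$. We write $\Omega$ for the set of blocks and put $w=|\Omega|$. Blocks may be arguments of definable relations, through their representatives, and both (C) and the notion of type extend to them. A set of blocks is *definable over* $\bar c$ if it equals $\{B:(\bar c,B)\in R\}$ for a definable $R$. We call $\Omega$ *homogeneous* if, for each $j\le176r$, all $j$-tuples of distinct blocks have the same type.

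We also need to reassemble a structure from parts. Let $\Pi$ be a partition of $W$ whose equivalence relation is definable, and let $A^*$ be an expansion of $A$. For $P\in\Pi$, let $A_P$ be the structure on $P$ with one $r$-ary relation for each type of $r$-tuples of $A^*$. Shorter tuples are always padded by repeating an entry. We say that $\Pi$ *separates $A$ over $A^*$* if the truth of each relation of $A$ at a tuple is determined by which entries share a part and by the $A^*$-types of the resulting subtuples.

**Lemma 1.** *Suppose that $\Pi$ separates $A$ over $A^*$, that the relations of $A^*$ are definable in $(A,\chi)$, and that each $(A_P,\chi|_P)$ is identified in $C^k$. Then $(A,\chi)$ is identified in $C^k$.*

*Proof.* We may add the equivalence relation $E$ of $\Pi$ and the $A^*$-types of $r$-tuples to the vocabulary. Given a sentence, guard each quantifier on a variable $z$ by $E(v,z)$, where $v$ is any other variable. If all $k$ variables start at an element $x$, the guarded formula says that the part of $x$ satisfies the sentence.

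We can therefore state that $E$ is an equivalence relation, how many elements there are, and how many of them lie in parts of each isomorphism type. We also state the finite table that determines the relations of $A$ from parts and types. In any model, the parts can be matched with isomorphic parts of $A$. By the table, the union of these isomorphisms is an isomorphism. ∎

### 2.2 Spatial Conjunction

We use the parameterized conjunction of [14]. For a set $\sigma$ of relation symbols, $\varphi\circledast_\sigma\psi$ holds if each relation in $\sigma$ can be partitioned in two so that $\varphi$ holds with the first parts and $\psi$ with the second. Both sides keep the other relations unchanged. The plain conjunction $\circledast$ splits all relations.

From now on, $\sigma$ consists of *auxiliary* unary symbols outside the vocabulary of $A$. A sentence *describes* $A$ if, when every symbol in $\sigma$ is interpreted as the whole universe, it holds exactly in the copies of $A$. If $\theta$ identifies some expansion of $A$ by $\sigma$, then
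$$\mathsf{true}\circledast_\sigma\theta$$
describes $A$. So does $\mathsf{none}\circledast\theta$, where $\mathsf{none}$ says that all non-auxiliary relations are empty. This is the simulation of existential quantifiers from [14]. Our task is thus to find a coloring $\chi$ with few colors for which $(A,\chi)$ is identified.

### 2.3 Constants

Let $C$ be a sufficiently large absolute constant, and put
$$b=2Cr,\qquad t_0=(32b^2)^2,\qquad 
\operatorname{cap}(t)=\begin{cases}t_0^{\,C}&\text{if }t<t_0,\\ t^{\,Cr}&\text{if }t\ge t_0.\end{cases}$$
Since $\operatorname{cap}(t)\ge\max(t,t_0)^C$, we have
$$w>\operatorname{cap}(t)\quad\Longrightarrow\quad w>(Crt)^{C/2}.\tag{1}$$

## 3 Recording Many Labelings in One Coloring

In this section we show that any number of rounds can share a bounded palette.

A *labeling* consists of a *domain* of at least $t_0$ points, a partition of the domain into at least two blocks of a common size $t$, and a function on the blocks with at most $\operatorname{cap}(t)$ values. A family of labelings is *nested* if any two of them have disjoint domains, or the domain of one lies in a block of the other.

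A coloring *records* a labeling if blocks with different labels contain different numbers of points of some color. If the partition is definable in $A$, the labels are then definable in the colored structure.

**Lemma 2.** *Every nested family is recorded by a coloring with $(b+1)(t_0^C+1)$ colors.*

*Proof.* No domain fits inside a block of size less than $t_0$. Each point therefore lies in at most one such block, and one coordinate of its color can hold that block's label.

For each labeling with $t\ge t_0$, write the labels as vectors of $b$ digits from $\{0,\dots,\lfloor\sqrt t\rfloor\}$. This is possible because $t^{b/2}=\operatorname{cap}(t)$. Give every point weights $p_1,\dots,p_b$, initially $1/(2b)$. For each of these labelings and each block $B$, add
$$4b\,\bigl(d_i(B)-\bar d_i\bigr)/t$$
to $p_i$ at every point of $B$. Here $d_i(B)$ is the $i$th digit and $\bar d_i$ is its mean over the blocks.

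The sizes of the blocks containing a point at least halve from one labeling to the next. The total change in a weight is thus at most $4b\sum t^{-1/2}\le16b/\sqrt{t_0}=1/(2b)$. So $0\le p_i\le1/b$, and $p_0=1-\sum_{i\ge1}p_i$ is nonnegative.

Consider the blocks of one labeling. An enclosing labeling adds the same amount to each of them. An enclosed labeling adds a total of zero. Hence two blocks with different $i$th digits have sums of $p_i$ that differ by at least $4b$.

Order the points so that all domains and blocks are intervals, and color them in this order with $0,\dots,b$. The *deficit* of color $i$ is the sum of $p_i$ so far, minus the number of uses of $i$. At each point, add its weights and then use a color of largest deficit. Deficits stay above $-1$ and sum to zero after each step, so they stay below $b$. In every interval, the number of points of color $i$ therefore differs from the sum of $p_i$ by less than $2b$. Blocks with different labels thus have different color counts. ∎

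## 4 Naming the Blocks of an Inhomogeneous Fiber

This section treats blocks that carry some structure. We use two published results.

**Fact A** (Babai [4]). *In a primitive coherent configuration on $w$ points with at least two non-diagonal relations, for any distinct $x,y$ there are at least $(\sqrt w-1)/2$ points $z$ such that $(z,x)$ and $(z,y)$ lie in different relations.*

**Fact B** (Erdős [9] for $d=1$; Razborov and Viola [21], see also [16]). *There are absolute constants $c,\gamma>0$ with the following property. Let a real multilinear polynomial of degree $d\in\{1,2\}$ contain $\mu\ge1$ monomials of degree $d$ in pairwise disjoint sets of variables. Then it vanishes at a uniformly random $0/1$ point with probability at most $c\mu^{-\gamma}$.*

**Lemma 3.** *Let $\Omega$ come from a maximal definable equivalence on a fiber among those with at least two classes. Suppose that $w>\operatorname{cap}(t)$ and that $\Omega$ is not homogeneous. Then the blocks can be given at most $\operatorname{cap}(t)$ labels so that each block is definable once the labels are added to $A$.*

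*Proof.* Let $j\le176r$ be least such that the $j$-tuples of distinct blocks have more than one type. Then $j\ge2$. We attach to each block $x$ a polynomial $g_x$ in random bits carried by the blocks.

Suppose that $j=2$. By (C), the types of pairs form a coherent configuration on $\Omega$. It is primitive, because the components of a non-diagonal type form a coarser definable equivalence. Number the types and put $g_x=\sum_z\operatorname{tp}(z,x)\,\xi(z)$. By Fact A, for $x\neq x'$ the difference $g_x-g_{x'}$ has at least $(\sqrt w-1)/2$ nonzero terms.

Suppose that $j\ge3$. Give private labels to $j-3$ distinct blocks $\bar a$, and let $\Omega'$ consist of the other $w'$ blocks. Choose a type $\tau$ of $j$-tuples of distinct blocks that contains at most half of these tuples. By the minimality of $j$, any $j-1$ distinct blocks, placed in any $j-1$ positions, have the same number $d$ of completions in $\tau$. Here $1\le d\le w'/2$.

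For $x\in\Omega'$ let $L_x=\{(y,z):(\bar a,x,y,z)\in\tau\}$. For $x\ne x'$, the number $|L_x\setminus L_{x'}|$ depends only on the type of $(\bar a,x,x')$, so it is constant. Each pair of distinct blocks of $\Omega'$ lies in exactly $d$ of the sets $L_x$. Double counting gives
$$|L_x\setminus L_{x'}|=d(w'-d)\ge dw'/2.$$
At most $d$ of these pairs share a first or a second coordinate. A greedy choice therefore gives $w'/4$ pairs with distinct first coordinates and distinct second coordinates. Put $g_x=\sum_{(y,z)\in L_x}\xi(y)\eta(z)$. Then $g_x-g_{x'}$ has at least $w'/4$ disjoint quadratic monomials.

In both cases, Fact B and (1) show that $g_x=g_{x'}$ with probability at most $w^{-\gamma/4}$. Take $\lceil8/\gamma\rceil$ independent copies of the bits. By the union bound, some outcome separates all pairs of blocks that have no private label. Use this outcome as the labeling. It has $176r+O(1)$ labels, and the values of the polynomials are definable from them. ∎

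## 5 Separating the Blocks of a Homogeneous Fiber

Throughout this section, **$F$ is a largest fiber, $\Omega$ is homogeneous, and $w>\operatorname{cap}(t)$.** In particular, every fiber has at most $wt$ points.

### 5.1 Supports

We first show that a short tuple singles out few blocks.

**Lemma 4.** *For each tuple $\bar c$ of $j$ points, $1\le j\le22r$, there is a set $\operatorname{supp}(\bar c)$ of fewer than $2j$ blocks, definable over $\bar c$, with the following property. Every set of blocks definable over $\bar c$ lies in $\operatorname{supp}(\bar c)$ or contains its complement.*

*Proof.* Put $h=2j$. Suppose that a definable set $S(\bar c)$ and its complement both have at least $h$ blocks. Let $X$ be the type of $\bar c$, so that $|X|\le(wt)^j$. Fix $\lfloor w/2\rfloor$ disjoint pairs of blocks $(a_i,a'_i)$. For each set $I$ of $h$ indices, define a function on $X$ by
$$g_I(\bar d)=\prod_{i\in I}\bigl([a_i\in S(\bar d)]-[a'_i\in S(\bar d)]\bigr).$$

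The inner product $\langle g_I,g_J\rangle$ is a definable function of at most $4h\le176r$ distinct blocks, and its definition uses at most $9j\le k$ variables. By homogeneity, it does not depend on which distinct blocks are used. If $i\in I\setminus J$, exchanging $a_i$ and $a_i'$ negates it, so it is zero. If $I=J$ it is positive, as we see by taking the $a_i$ inside $S(\bar c)$ and the $a_i'$ outside.

The functions $g_I$ are thus nonzero and orthogonal, and
$$(w/3h)^{2j}\le\binom{\lfloor w/2\rfloor}{h}\le(wt)^j.$$
This contradicts (1).

So every set definable over $\bar c$ is *small*, with fewer than $2j$ blocks, or has a small complement. The union of two small sets cannot have a small complement, so it is small. Take $\operatorname{supp}(\bar c)$ to be the largest small set. ∎

Whether $B\in\operatorname{supp}(\bar c)$ depends only on the size of the type of $B$ over $\bar c$, so this relation is definable. The support of a single point contains at most one block. If there is one, we call it the *home* of the point. The home of a point of $F$ is its own block.

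**Lemma 5.** *If $\bar c$ has length at most $2r$, then $\operatorname{supp}(\bar c)$ is the set of homes of its entries.*

*Proof.* The homes lie in the support. Take a shortest tuple $(x,y,\bar d)$, of length $j\ge2$, whose support contains a block $z$ that is not a home of an entry. Then $z$ lies in neither $\operatorname{supp}(x,\bar d)$ nor $\operatorname{supp}(y,\bar d)$.

Let $\rho$ be the set of $(x',y',z')$ such that $(x',y',\bar d,z')$ has the type of $(x,y,\bar d,z)$. Let $X$ and $Y$ be its first two projections. Call $(x',y')$ an *edge*, with *output* $z'$, if $(x',y',z')\in\rho$. Every edge has the same number of outputs, which is less than $2j$.

For each $x'\in X$, at least $w/2$ blocks occur as outputs at $x'$, since $z\notin\operatorname{supp}(x,\bar d)$. By (C), they occur equally often. As $|Y|\le wt$, a uniformly random $y'\in Y$ satisfies, for each fixed $z'$,
$$\Pr[(x',y')\text{ is an edge}]\ge\frac1{4jt},\qquad
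\Pr[(x',y',z')\in\rho]\le\frac{4j}{w}.$$
The same bounds hold with $X$ and $Y$ exchanged.

Let $Z$ be any set of at most $25j$ blocks. Choose five points of $X$ and five points of $Y$, independently and uniformly. By two applications of Jensen's inequality, all 25 pairs are edges with probability at least $(4jt)^{-25}$.

Any two of the 25 pairs differ in some random point. Exposing that point last shows that they share an output with probability at most $8j^2/w$. A given pair has an output in $Z$ with probability at most $100j^2/w$. These bad events have total probability at most $4900j^2/w$, which is less than $(4jt)^{-25}$ by (1). So some ten points yield 25 distinct outputs outside $Z$.

Repeat this $j$ times, collecting 25 new outputs in $Z$ each time. Together with $\bar d$, we obtain a tuple of fewer than $11j\le22r$ points. Each collected output lies in a small set definable over this tuple. Its support therefore has at least $25j$ blocks, contradicting Lemma 4. ∎

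We use Lemmas 4 and 5 in the following form.

> (S) A function of a block that is definable over at most $2r$ points is constant outside the homes of those points.

### 5.2 Regions and Twins

The *region* of a block is the set of points whose home it is. Points without a home form the *exterior*. All regions have the same size $N$. A fiber that meets one region is divided evenly among all of them, in pieces of size at most $t$.

A *local tuple* is an $r$-tuple inside one region. A *context* is any $r$-tuple of points. It *avoids* a region if it has no entry there. Number the types of $2r$-tuples by positive integers, and write $f_{\bar c}(u)$ for the number of the type of $(u,\bar c)$. Two local tuples $u,v$ are *twins* if $f_{\bar c}(u)=f_{\bar c}(v)$ for every context $\bar c$ that avoids their regions.

**Lemma 6.** *Let $H$ be a set of regions with $r|H|<w-2$. If $u$ and $v$ are not twins, then some context witnessing this also avoids $H$. Being twins is a definable equivalence relation, and each of its classes meets either one region or all regions.*

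*Proof.* Take a witness $\bar c$, and choose uniformly a context with the same type over $(u,v)$. It is again a witness. By (S), each of its entries lies in any given other region with probability at most $1/(w-2)$. The union bound gives the first claim.

The twin relation is definable with $3r$ variables. Suppose that $u,v$ are twins, and so are $v,v'$. A witness against $u,v'$ could be chosen to avoid the region of $v$ as well, which is impossible. This gives transitivity. For the last claim, apply (S) to the set of regions that contain a twin of $u$. ∎

Let $A^*$ be $A$ expanded by one $r$-ary relation for each twin class. Let $\Pi$ consist of the regions and, if it is nonempty, the exterior.

**Lemma 7.** *The partition $\Pi$ separates $A$ over $A^*$.*

*Proof.* Group the arguments of a relation $R$ as $(u_1,\dots,u_p,\bar c)$, where the $u_i$ lie in distinct regions and $\bar c$ lies in the exterior. Suppose that $v_1,\dots,v_p$ also lie in distinct regions, and that each $v_i$ is a twin of $u_i$. We claim that
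$$R(u_1,\dots,u_p,\bar c)\iff R(v_1,\dots,v_p,\bar c).\tag{2}$$

A local tuple can be replaced by a twin whenever the other arguments avoid both regions. First replace $u_i$ by $v_i$ for those $i$ whose twin class meets only one region. By Lemma 6, the remaining $u_i$ have twins in every region. Move them one at a time to distinct regions used by neither tuple, and then move them to the $v_i$. This proves (2).

By (2), the left side is equivalent to the following statement about $\bar c$: some tuples in the twin classes of the $u_i$, lying in distinct regions, satisfy $R$ together with $\bar c$. This statement is definable in $A^*$. So its truth depends only on the twin classes and the $A^*$-type of $\bar c$. ∎

### 5.3 Naming the Twin Classes

To apply Lemma 1, we must make each twin class definable. We do so using a small set $H$ of regions, called *helpers*. A *fingerprint* is a function $h$ on the contexts avoiding $H$ such that $h(\bar c)=h(\bar c')$ implies that $f_{\bar c}$ and $f_{\bar c'}$ agree on the local tuples of the helpers.

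**Lemma 8.** *Let $H\ne\emptyset$ and $r|H|<w-2$. In any expansion of $A$ in which the helpers and a fingerprint are definable, every twin class is definable.*

*Proof.* If $h(\bar c)=h(\bar c')$, then $f_{\bar c}$ and $f_{\bar c'}$ agree on a helper. By (S), applied in $A$, they agree on every region that both contexts avoid.

Define the *profile* of a local tuple $u$ as the set of pairs $(h(\bar c),f_{\bar c}(u))$, where $\bar c$ avoids $H$ and the region of $u$. The profile is a definable function.

Suppose that $u$ and $v$ have the same profile but are not twins. Take a witness $\bar c$ that avoids $H$, by Lemma 6. Some $\bar c'$ avoiding $H$ and the region of $v$ satisfies $h(\bar c')=h(\bar c)$ and $f_{\bar c'}(v)=f_{\bar c}(u)$. But $f_{\bar c'}(v)=f_{\bar c}(v)$ by the first paragraph, a contradiction. So each twin class is a union of profile classes. ∎

If regions are small, one helper whose points all have names gives a fingerprint. For large regions we use *marks* from $\{0,\dots,r\}$. Later rounds will place marks of their own inside the helpers, so the construction must tolerate arbitrary marks at almost all points.

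**Lemma 9.** *Let $|H|=N^r<w$. One can reserve at most $r$ points in each helper so that the following holds. However the other points of the helpers are marked, the reserved points can be marked so that a fingerprint is definable from the marks and the individual helpers.*

*Proof.* Restrict the functions $f_{\bar c}$, for $\bar c$ avoiding $H$, to the local tuples of the helpers. Let $V$ be their real span. By (S), the inner product
$$\sum_{u\in K^r}f_{\bar c}(u)f_{\bar c'}(u)$$
is the same for all $K\in H$. A member of $V$ therefore has the same norm on every helper. Restriction to any one helper is injective on $V$, and $D=\dim V\le N^r$.

Choose local tuples $u_1,\dots,u_D$ in distinct helpers $K_1,\dots,K_D$ such that evaluation at these tuples gives a basis of the dual of $V$. This can be done greedily: a nonzero member of $V$ that vanishes at the tuples chosen so far is nonzero somewhere in the next helper. Reserve the entries of the $u_i$.

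Write $u_i=(p_{\pi(1)},\dots,p_{\pi(r)})$, where $p_1,\dots,p_j$ are its distinct entries. Define
$$\Lambda_i(f)=\sum f(x_{\pi(1)},\dots,x_{\pi(r)}),$$
summing over all $x_1,\dots,x_j\in K_i$ such that $x_a$ has mark $a$ for each $a$.

Fix the marks of the unreserved points. Give $p_a$ the mark $a\,y_{i,a}$, where $y_{i,a}\in\{0,1\}$. Then $\Lambda_i$ is a multilinear polynomial in the $y_{i,a}$ with values in the dual of $V$. Its coefficient at $\prod_a y_{i,a}$ is evaluation at $u_i$.

The determinant of $\Lambda_1,\dots,\Lambda_D$ is thus multilinear in all the variables, and its coefficient at their product is nonzero. Hence it is nonzero at some $0/1$ point. For the corresponding marks, $\bar c\mapsto(\Lambda_i(f_{\bar c}))_{i\le D}$ is a fingerprint, and it is definable by (C). ∎

Finally, we need enough labels to name the helpers. Let $m$ be the number of fibers that meet the regions, so that $m\le N\le mt$. Each of these fibers has at least $w\ge t_0$ points and can carry its own labeling, whose blocks are its intersections with the regions.

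Suppose that $N\ge t_0^2$. If $t\ge m$, then $t\ge t_0$, and $F$ alone offers $\operatorname{cap}(t)\ge t^{4r}\ge N^{2r}$ labels. If $m>t$, then $m\ge t_0$, and one bit from each fiber offers $2^m\ge m^{4r}\ge N^{2r}$ labels. We obtain:

> (L) If $N\ge t_0^2$, every function on the regions with at most $N^{2r}$ values is determined by labelings of the fibers that meet them.

## 6 Describing a Structure with One Spatial Conjunction

We now combine the preceding sections. We first build a tree of structures, without reference to any coloring, and then choose a coloring that serves all its nodes.

**The tree.** The root is the given structure. Every node is a structure $A$ of arity at most $r$, whose universe $W$ is a subset of the original one.

If all fibers of $A$ have fewer than $t_0^2$ points, the node is a leaf. Give its points *final colors* from a palette of size $t_0^2$. Choose them injectively on each fiber, and injectively on all of $W$ if $|W|<t_0^2$.

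Otherwise, take a largest fiber $F$ and a maximal definable equivalence on $F$ among those with at least two classes. Apply the first case below that fits.

1. If $w\le\operatorname{cap}(t)$, label the blocks injectively. The only child is $A$ with a unary relation for each block.
2. If $\Omega$ is not homogeneous, label the blocks by Lemma 3. The child is as in case 1.
3. If $N\ge t_0^2$ and $w\le N^{2r}$, label the regions injectively, using (L). The only child is $A$ with a unary relation for each region.
4. If $N<t_0^2$, choose one helper and single it out by a labeling of $F$ with two values. The children are the structures $A_P$, $P\in\Pi$, of Lemma 7.
5. Otherwise $N\ge t_0^2$ and $w>N^{2r}$. Choose $N^r$ helpers that contain no point reserved at an ancestor. Using (L), give them distinct labels and give all other regions one further label. Reserve points by Lemma 9. The children are as in case 4.

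The assumptions of Section 5 hold in cases 3–5. In cases 4 and 5 we also have $r|H|<w-2$.

To see that the helpers in case 5 exist, we maintain the invariant that each fiber contains at most $r$ points reserved at ancestors. It is preserved because the fibers of a child refine those of its parent, and because each helper in case 5 contains no old reserved point and at most $r$ new ones. The invariant excludes at most $rm\le rN$ regions, and $w>N^r+rN$.

Along every edge of the tree, the universe shrinks or the number of fibers grows. So the tree is finite. Each fiber of a child lies within one block of each labeling made at the parent, or outside its domain. Incomparable nodes have disjoint universes. The labelings therefore form a nested family.

**The coloring.** The color $\chi$ of a point has three coordinates. The first records all labelings, by Lemma 2. The second is the final color from the unique leaf containing the point. The third is its mark.

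Points that are never reserved get mark $0$. We mark the reserved points from the leaves upwards. When we reach a node of case 5, its helpers contain no points reserved by ancestors. All their marks are therefore already fixed, apart from those of the node's own reserved points. Choose these by Lemma 9. No later choice affects these helpers.

The number of colors is at most
$$(b+1)(t_0^C+1)\cdot t_0^2\cdot(r+1)=r^{O(1)}.$$

**Correctness.** We show, from the leaves upwards, that $(A,\chi|_W)$ is identified in $C^k$ at every node.

At a leaf, each point is defined by its fiber and final color. A sentence can say that these definitions give distinct points exhausting the universe, and can then list all atomic facts.

In cases 1–3, the labels are definable from $\chi$, and hence so are the new unary relations. The colored child is an identified expansion of $(A,\chi|_W)$ by definable relations.

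In case 4, the helper is definable. It has fewer than $t_0^2$ points, so it is a leaf with distinct final colors, and each of its points is definable. The restriction of $f_{\bar c}$ to the helper is then a definable fingerprint. In case 5, the helpers are definable from their labels, and the marks provide a definable fingerprint. In both cases Lemma 8 makes all twin classes definable, and Lemmas 7 and 1 complete the induction.

Applying this at the root and using Section 2.2, we obtain the main result.

**Proposition 10.** *Every finite structure $A$ of arity at most $r$, where $r\ge2$, has a coloring $\chi$ with $r^{O(1)}$ colors such that $(A,\chi)$ is identified by a sentence $\theta$ of $C^{200r}$. Hence $A$ is described by $\mathsf{true}\circledast_\sigma\theta$, and also by $\mathsf{none}\circledast\theta$, with $|\sigma|=O(\log r)$. The implied constants are absolute.*

## 7 A Matching Lower Bound

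The number of variables in Proposition 10 has the right order, since fewer than $r$ variables cannot test a tuple with $r$ distinct entries. This section shows that the number of predicates has the right order too. We adapt the construction of Cai, Fürer and Immerman [7], storing each bit in the orientation of a set.

Let $p=\lfloor r/4\rfloor$, suppose that $2^{|\sigma|}<p$, and let $k$ be arbitrary. Take a toroidal grid of side greater than $2k+2$. For each edge, create a block of $p$ points with a reference order, so that every listing of the block has a sign. A binary relation linearly orders the blocks.

Given a sign $\tau(v)$ for each grid vertex, define a relation $R$ of arity $4p$. It contains the tuples that list the four blocks at some vertex $v$, in a fixed order of the edges, with product of signs $\tau(v)$. Let $A$ have all signs positive, and let $A'$ have exactly one negative sign.

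An isomorphism must preserve every block. An odd permutation of one block changes $\tau$ at two vertices, so it preserves $\prod_v\tau(v)$. Hence $A\not\cong A'$.

Consider interpretations of $\sigma$ and assignments of at most $k$ variables in both structures. An edge is *occupied* if its block contains the value of a variable. A vertex is *safe* if its row and column contain no endpoint of an occupied edge. The two sides are *matched* if some block-preserving bijection $f$ respects $\sigma$ and the assignments, and preserves $R$ at all vertices except one safe vertex $v$. We show by induction that matched sides satisfy the same formulas.

Atomic formulas agree because no block at $v$ is occupied. Boolean connectives are immediate. For $\circledast_\sigma$, transport the split along $f$ or its inverse. The same argument handles a second-order quantifier over a symbol of $\sigma$.

For a counting quantifier, choose for each edge $e$ a vertex $v_e$ that is safe even when $e$ is also occupied. Walk along the row of $v$ and then along the column of $v_e$. This path from $v$ to $v_e$ uses no currently occupied edge.

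Since $p>2^{|\sigma|}$, each block on the path has two points that agree on all predicates of $\sigma$. Compose $f$ with the transposition of such a pair in each of these blocks. The resulting map $f_e$ respects $\sigma$ and the assignments, and fails to preserve $R$ only at $v_e$.

Let $g$ be the bijection that agrees with $f_e$ on the block of $e$, for every $e$. For a point $a$ in that block, assigning $a$ and $g(a)$ to the quantified variable gives sides matched by $f_e$. So both sides have equally many witnesses.

With full auxiliary predicates and empty assignments, the identity matches $A$ with $A'$. This proves the following.

**Proposition 11.** *Let $2^{|\sigma|}<\lfloor r/4\rfloor$. For every $k$ there is a finite structure of arity at most $r$ that no sentence of $C^k$ extended with $\circledast_\sigma$ describes. Its vocabulary depends only on $r$. The statement remains true if the symbols of $\sigma$ may also be quantified.*

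## 8 A Consequence for Monadic Second-Order Logic

With reusable set variables, counting quantifiers can be dropped. Let $\mathrm{size}_0(X)$ be true, and let
$$\mathrm{size}_{i+1}(X)=\exists x\,\Bigl(X(x)\wedge\exists Y\bigl(\forall y\,(Y(y)\leftrightarrow (X(y)\wedge y\ne x))\wedge\mathrm{size}_i(Y)\bigr)\Bigr),$$
where $X$ and $Y$ exchange roles at each level. Then $\exists^{\ge i}x\,\varphi$ is equivalent to
$$\exists X\,\bigl(\mathrm{size}_i(X)\wedge\forall x\,(X(x)\to\varphi)\bigr).$$
The same two set variables serve for all counting quantifiers. Propositions 10 and 11 now give the following.

**Proposition 12.** *Every finite structure of arity at most $r$, where $r\ge2$, is identified by a monadic second-order sentence with $200r$ first-order variables and $O(\log r)$ set variables. With fewer than $\log_2\lfloor r/4\rfloor$ set variables, no fixed number of first-order variables suffices for all such structures.*

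## 9 Related Work

The parameterized conjunction, the full auxiliary predicates, and their use as storage for variables come from Kuncak and Rinard [14]. Spatial conjunction without auxiliary predicates has been studied as graph logic. It matches monadic second-order logic on strings [8] and is weaker on forests [3]. On heaps, spatial implication gives the power of second-order logic [6]. The number of existential set quantifiers was studied by Otto [18], who proved a strict hierarchy, and by Matz [15], who showed that one suffices on pictures. These results concern sentences that define classes of structures. Our sentence depends on the structure, and only its supply of symbols is bounded.

For individual structures, earlier work has concentrated on first-order resources. Counting logic needs linearly many variables on graphs [7], and Schneider and Schweitzer [23] give the upper bound $0.15n+o(n)$. Pikhurko and Verbitsky [19] bound the quantifier rank for every arity. We know of no published bound on the number of unary predicates that holds for all structures of a given arity and is independent of their size.

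Colorings that destroy all automorphisms are measured by the distinguishing number [1]. Destroying automorphisms is neither necessary nor sufficient for our purpose. A large clique cannot be made rigid with few colors, and rigid structures can defeat counting logic [11]. Nerem et al. [17] compare message passing on randomly colored graphs, with a fixed palette, to the Weisfeiler–Leman hierarchy.

Several of our steps adapt known ideas. Alternating refinement with decomposition into independent parts is familiar from Goldberg's isomorphism test [10]. Lemma 3 rests on Babai's bound [4], and it fixes points to lower the arity in the manner of his Design Lemma [5]. Lemma 4 is a Fisher-type argument in the style of Ray-Chaudhuri and Wilson [20]. Its conclusion resembles the support theorem for symmetric circuits [2], although no group need act in our setting. Lemma 5 uses the standard convexity count of complete bipartite subgraphs. The weights in Lemma 2 are Haar-like, and their rounding is a weak form of chairman assignment [24]. Section 7 follows the bijective game arguments of Hella [12].

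## 10 Conclusions

We have determined, up to a constant factor, how many auxiliary unary predicates spatial conjunction must split to describe all finite structures of arity $r$ in bounded-variable counting logic, when the original relations are left intact. The answer is $\Theta(\log r)$, and a single conjunction attains it.

Two questions remain open. We do not know whether $O(r)$ colors suffice in place of $r^{O(1)}$. Our lower bound also does not apply to the plain conjunction, which can split the relations of the structure itself and may need fewer auxiliary predicates.
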